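\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\StackMST}{\textsc{StackMST}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Stackelberg Minimum Spanning Tree LP Keeps a Logarithmic
Gap for Polynomially Many Lasserre Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game, a leader prices the blue edges
of an $n$-vertex graph whose red edges have fixed costs, and is paid for the
blue edges of a minimum spanning tree. Cardinal et al.\ gave a linear
programming relaxation with integrality gap $k$ on instances with $k$ distinct
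red costs, and logarithmic gap in general. They left its strengthening for
future work.

We prove that the Lasserre hierarchy, applied to this relaxation, removes
neither gap. For fixed $k$ and $\eps$, the gap is at least $k-\eps$ after
$\Omega(n^{1/9})$ rounds. For fixed $0<\delta<1/9$, it is $\Omega(\log n)$
after $n^{1/9-\delta}$ rounds. If one first adds every valid inequality that
involves at most $\ell$ of the $k$ prices, then the worst-case gap at every
level is exactly $k/\ell$. The proof rests on a signed measure on forests that
has too many edges on average and is nonnegative on low-degree squares. The
same measure shows that $r$ rounds, applied to the cycle inequalities, cannot
bound the number of edges of an $n$-vertex forest by $o(n^{5/4}/r^{9/4})$.
\end{abstract}

\section{Introduction}

Imagine that you own some links of a network, that a rival owns the others,
and that a buyer is about to lease a cheapest set of links connecting all the
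sites. You have chosen your tariff, and you would like to know how much a
better one could earn. A linear program gives an upper bound, but the bound
may be too large by a logarithmic factor. The obvious remedy is to tighten the
program, by adding valid inequalities or by running a lift-and-project
procedure. This paper is about the limits of that remedy.

Formally, an instance of the \emph{Stackelberg Minimum Spanning Tree} game,
\StackMST, is a graph $G=(V,R\cup B)$ with \emph{red} edges $R$ and
\emph{blue} edges $B$, where $(V,R)$ is connected. The red edges have given
positive costs, whose distinct values we write $c_1<\dots<c_k$. The leader
assigns a price to each blue edge. The follower answers with a minimum
spanning tree, breaking ties in favor of blue edges, and the leader's
\emph{revenue} is the total price of the blue edges in that tree. The leader
wants to maximize the revenue. We let $b=|B|$, $W=c_k/c_1$, $c_0=0$, and
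\[
\rho(c)=\sum_{j=1}^k\frac{c_j-c_{j-1}}{c_j}\ \le\ \min\{k,\,1+\ln W\}.
\]

The game was introduced by Cardinal, Demaine, Fiorini, Joret, Langerman,
Newman and Weimann~\cite{C11}. They proved that it is APX-hard already for the
costs $1$ and $2$, and that the best uniform price (the
\emph{Best-out-of-$k$} algorithm) gives a
$\min\{k,1+\ln b,1+\ln W\}$-approximation. They also gave an integer program
whose linear relaxation, which we call \emph{the LP}, has integrality gap $k$,
$\Theta(\ln b)$ and $\Theta(\ln W)$ in terms of these three parameters. Their
paper ends by observing that further valid inequalities cut off their
fractional point. This raises the question of how much can be gained by
strengthening the LP.

\paragraph{Related work.}
The game is NP-hard on planar graphs and polynomial on graphs of bounded
treewidth~\cite{C13}. Bil\`o, Gual\`a, Leucci and Proietti~\cite{BGLP} treat
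complete graphs and a budgeted variant. Uniform pricing has been analyzed in
wider settings by Briest, Hoefer and Krysta~\cite{BHK} and by Berbeglia and
Joret~\cite{BJ}. Labb\'e, Pozo and Puerto~\cite{LPP} propose other
formulations and compare them. We know of no earlier lower bound for
lift-and-project strengthenings of the LP.

The Lasserre, or sum-of-squares, hierarchy~\cite{Las} refines those of
Sherali--Adams and Lov\'asz--Schrijver; see Laurent~\cite{Lau}. It is known to
need many rounds on some easy problems, such as the knapsack instance of
Grigoriev~\cite{Gri} and the scheduling problem of Kurpisz, Lepp\"anen and
Mastrolilli~\cite{KLM}. Closest in spirit to our proof is Potechin's lower
bound for the ordering principle~\cite{Pot}. There, as here, a negative
contribution at one end of a long interval is hidden from low-degree
polynomials by positive mass spread over the interval. We hide it by means of
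symmetrization and Markov's inequality, a combination familiar from Nisan and
Szegedy~\cite{NS}. Our result on forests is related to the theorem of
Blekherman, Raymond, Singh and Thomas~\cite{BRST} that the Blakley--Roy
inequality for odd paths with at least three edges is not a sum of squares of
graph densities.

\paragraph{Our results.}
All our lower bounds are unconditional. Call the costs \emph{divisible} if
$c_j/c_{j-1}$ is an integer for each $j\ge2$, and let $n$ be an upper bound on
the number of vertices.
\begin{enumerate}
\item For divisible costs $c$, the worst-case gap at every level of the
Lasserre hierarchy over the LP is exactly $\rho(c)$, the same as for the LP
itself. For fixed $c$ and $\eps$, a gap of $\rho(c)-\eps$ survives
$\Omega(n^{1/9})$ rounds. In particular the gap is $3/2$ for the costs $1$ and
$2$, and it is $k$ over all instances with $k$ costs
(Section~\ref{sec-gap}).
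\item For fixed $0<\delta<1/9$, the gap is still $\Omega(\log n)$ after
$n^{1/9-\delta}$ rounds. On these instances it matches all three guarantees of
Best-out-of-$k$ up to a constant factor (Section~\ref{sec-gap}).
\item Suppose that, before running the hierarchy, we add all valid
inequalities that involve at most $\ell\le k$ prices, however hard they are to
separate. Then the lower bounds above drop by a factor of at most $\ell$, and
the worst-case gap for $k$ costs is exactly $k/\ell$ (Section~\ref{sec-gap}).
\item Starting from the cycle inequalities on $K_n$, level $r\ge1$ of the
hierarchy allows a forest to have $\Omega(n^{5/4}/r^{9/4})$ edges
(Section~\ref{sec-forest}).
\end{enumerate}
The first three results concern relaxations in the variables of~\cite{C11}.
They are not hardness results, and they do not cover formulations with other
variables.

\section{Basic Definitions and Results}
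\label{sec-basic}

Let $R_j$ be the set of red edges of cost at most $c_j$. The integer program
of~\cite{C11} has a $0/1$ variable $x_{j,f}$ for $1\le j\le k$ and $f\in B$,
meaning that $f$ is sold at a price of at least $c_j$. It maximizes
$\sum_{j,f}(c_j-c_{j-1})x_{j,f}$ subject to
\begin{align}
\sum_{f\in\delta_B(C_1:\dots:C_q)}x_{j,f}&\le q-1, \label{c-forest}\\
\sum_{f'\in P\cap B}x_{1,f'}+x_{j,f}&\le |P\cap B|, \label{c-cycle}\\
1\ge x_{1,f}\ge\dots\ge x_{k,f}&\ge0. \label{c-mono}
\end{align}
In \eqref{c-forest}, $C_1,\dots,C_q$ are any $q\ge1$ distinct components of
$(V,R_{j-1})$, and the sum is over the blue edges joining two different ones.
In \eqref{c-cycle}, $j\ge2$ and $P$ is any path between the ends of $f$ in
$(B\cup R_{j-1})-f$. The optimum $\IP$ is the optimal
revenue~\cite[Proposition~1]{C11}. The optimum of the linear relaxation
satisfies
\begin{equation}
\label{upper}
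\LP\le\min\{\rho(c),\,1+\ln b\}\cdot\IP
\end{equation}
by \cite[Proposition~3 and its proof]{C11}. We also use the fact that an
optimal price function sells blue edges only at prices in
$\{c_1,\dots,c_k\}$~\cite[Lemma~1]{C11}.

Put $z_{j,f}=x_{j,f}-x_{j+1,f}$, with $x_{k+1,f}=0$. This variable says that
$f$ is sold at price exactly $c_j$, and the objective equals
$\sum_{j,f}c_jz_{j,f}$. A linear inequality \emph{involves at most $\ell$
prices} if it can be written in the variables $z_{j,f}$ with $j\in J$ and
$f\in B$, for some set $J$ of at most $\ell$ indices. Let $\LP_\ell$ be the LP
together with all such inequalities that are valid for the integer program.
Thus $\LP_1$ is at least as strong as the LP.

We identify functions on a Boolean cube with multilinear polynomials. Consider
a relaxation $\mathcal P$ of a $0/1$ program, given by affine constraints
$g\ge0$; we call $g$ the \emph{slack} of the constraint. A solution of
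\emph{level $r$} (or \emph{$r$ rounds}) of the Lasserre hierarchy is a linear
functional $L$ on polynomials such that $L(1)=1$,
\[
L(p^2)\ge0\ \text{ if }\deg p\le r+1,\qquad\text{and}\qquad
L(gp^2)\ge0\ \text{ if }\deg p\le r
\]
for every slack $g$. We let $\Las_r(\mathcal P)$ be the largest value of such
an $L$ on the objective. The \emph{gap} on a class of instances is the
supremum of $\Las_r(\mathcal P)/\IP$.

Our functionals come from \emph{signed measures}, that is, from real weights
$\mu(y)$ on the points of a cube. We write $\mu(p)=\sum_y\mu(y)p(y)$ and call
$\mu(1)$ the \emph{mass}. We need the following form of Markov's inequality.

\begin{lemma}
\label{lem-markov}
For every integer $t\ge1$ there is a probability measure $\tau$ on $[0,1]$
such that $\varphi'(0)^2\le4t^4\int\varphi^2\,d\tau$ for all univariate
polynomials $\varphi$ of degree at most $t$.
\end{lemma}
\begin{proof}
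Markov's inequality gives $|\varphi'(0)|\le2t^2\max_{[0,1]}|\varphi|$ for
these polynomials. By the Hahn--Banach and Riesz theorems, there is a nonzero
signed measure $\sigma$ on $[0,1]$, of total variation $\|\sigma\|\le2t^2$,
with $\varphi'(0)=\int\varphi\,d\sigma$ for all of them. Take
$\tau=|\sigma|/\|\sigma\|$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{A Signed Measure on Forests}
\label{sec-forest}

In this section we build the measure behind all our lower bounds. We identify
a subgraph of a graph $H$ with its incidence vector $y\in\{0,1\}^{E(H)}$, and
write $y(F)=\sum_{e\in F}y_e$.

\begin{theorem}
\label{thm-forest}
Let $k,m,t$ be positive integers, and let $w>0$, $0<\eps\le1$ and
$X\ge\max\{1,kw/\eps\}$. There is a complete bipartite graph $H$ with $m$
vertices on one side and at most $135\,kX^2t^{9/2}\sqrt{m/\eps}$ on the other,
a partition of $E(H)$ into color classes $E_1,\dots,E_k$, and a signed measure
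$\mu$ of mass $1$ on the subgraphs of $H$, with the following properties.
\begin{enumerate}
\item[(i)] Every graph in the support of $\mu$ is a forest with no path of
five edges.
\item[(ii)] $\mu(y(E_j))\ge w(m-2kt)$ for every color $j$.
\item[(iii)] Let $J$ be a set of colors with $w|J|\le1-\eps$. Let $g$ be a
function that depends only on the edges with colors in $J$ and is nonnegative
on forests. Then $\mu(gp^2)\ge0$ whenever $\deg p\le t$. In particular,
$\mu(p^2)\ge0$ whenever $\deg p\le t$.
\end{enumerate}
\end{theorem}

We call the $m$ vertices \emph{clients} and the others \emph{hubs}. Here is
the idea. Let each client take one random edge with ``probability'' $kw$ and
no edge with ``probability'' $1-kw$. The outcome is always a forest, and it
has $kwm$ edges on average. If $kw>1$, however, the degree of a client has
negative variance. We repair this by occasionally making a client the center
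of a very large random star. The large stars must avoid one another, since
otherwise they would create cycles. The clients are therefore not independent,
and most of the proof deals with this.

Fix positive integers $t$, $M$ and $D$. We define a signed measure
$\mu_{m,d,\xi,\kappa}$ for integers $m\ge0$, $d\ge1$ and reals
$\xi,\kappa>0$. There are $m$ clients and a set $U$ of $dMD$ hubs. The hubs
are split into \emph{blocks} of size $D$, with $M$ blocks of each of $d$
colors. An edge has the color of its hub. A subgraph is specified by giving a
neighborhood $N\subseteq U$ for each client.

We use two kinds of measures on neighborhoods, both of mass $1$. For a
function $f$ of $N$, put $\partial_uf=f(\{u\})-f(\emptyset)$ and
$\partial f=|U|^{-1}\sum_{u\in U}\partial_uf$.
\begin{itemize}
\item The signed measure $\lambda$ has weight $1-\xi$ on $\emptyset$ and
weight $\xi/|U|$ on each singleton. Thus
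$\lambda(f)=f(\emptyset)+\xi\,\partial f$.
\item For a block $K$, the probability measure $\eta_K$ draws $\theta$ from
the measure $\tau$ of Lemma~\ref{lem-markov}, and then puts each hub of $K$ in
$N$ independently with probability $\theta$. No other hub is put in $N$.
\end{itemize}
If $\deg f\le t$, then the expectation of $f$ given $\theta$ is a polynomial
$\varphi(\theta)$ of degree at most $t$, and
$\varphi'(0)=\sum_{u\in K}\partial_uf$. Lemma~\ref{lem-markov} and Jensen's
inequality give
\begin{equation}
\label{heavy}
\Big(\sum_{u\in K}\partial_uf\Big)^2\le4t^4\,\eta_K(f^2).
\end{equation}

An \emph{assignment} $\pi$ is a set of pairs $(K,v)$, each made of a block and
a client, in which no block and no client occurs twice. We say that $v$
\emph{owns} $K$. Blocks without an owner are \emph{free}, and clients that own
no block are \emph{light}. The assignment is \emph{admissible} if at most $2t$
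blocks of each color are owned. Let $\mu^\pi$ be the product measure in which
the owner of each block $K$ uses $\eta_K$ and every light client uses
$\lambda$. We define
\[
\mu_{m,d,\xi,\kappa}=\sum_{\pi\text{ admissible}}\kappa^{|\pi|}\mu^\pi .
\]

\begin{lemma}
\label{lem-psd}
Suppose that $M\ge8\xi t^2$, $\kappa Mm\le1/2$ and
$\kappa MD^2\ge96\,\xi^2t^5$. Then $\mu_{m,d,\xi,\kappa}(p^2)\ge0$ for every
polynomial $p$ of degree at most $t$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the space of functions of degree at most $t$ of one
neighborhood. Then $p\in\mathcal V^{\otimes m}$, with one factor per client.
Consider the following positive semidefinite bilinear forms on $\mathcal V$:
\begin{align*}
\alpha(f,g)&=\lambda(f)\lambda(g), &
\beta(f,g)&=\frac{\xi}{|U|}\sum_{u\in U}\partial_uf\,\partial_ug,\\
\nu(f,g)&=\xi^2\,\partial f\,\partial g, &
\eta_K(f,g)&=\eta_K(fg).
\end{align*}
Expanding both sides shows that
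\begin{equation}
\label{split}
\lambda(fg)=\alpha(f,g)+\beta(f,g)-\nu(f,g).
\end{equation}
Note that $\alpha(1,1)=\eta_K(1,1)=1$, and that $\beta$ and $\nu$ vanish when
either argument is constant. Recall that a tensor product of positive
semidefinite forms is positive semidefinite, and is therefore monotone in each
factor for the semidefinite order $\preceq$.

Let $\pi$ be any assignment, admissible or not, and let $S$ be a set of light
clients. Form the tensor product that has the factor $\eta_K$ at the owner of
each block $K$, the factor $\nu$ at each client of $S$, and the factor
$\alpha+\beta$ at every other client. Let $\Phi(\pi,S)\ge0$ be its value at
$(p,p)$, and put
\[
q_i(\pi)=\sum_{|S|=i}\Phi(\pi,S),\qquad
Q_i=\sum_{\pi\text{ admissible}}\kappa^{|\pi|}q_i(\pi).
\]
By \eqref{split}, we have $\mu_{m,d,\xi,\kappa}(p^2)=Q_0-Q_1+Q_2-\cdots$. It
is thus enough to prove that $Q_{i+1}\le Q_i$ for every $i\ge0$. We do so in
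three steps.

\medskip\noindent\emph{Step 1: assignments with one owner too many.}
Let $\mathcal O_j$ be the set of assignments in which exactly $2t+1$ blocks of
color $j$, and at most $2t$ blocks of each other color, are owned. We claim
that
\begin{equation}
\label{overflow}
\sum_{\pi\in\mathcal O_j}\kappa^{|\pi|}q_i(\pi)\le Q_i .
\end{equation}
Let $\pi\in\mathcal O_j$, and let $\pi_j$ consist of its $2t+1$ pairs of color
$j$. We first show that
\begin{equation}
\label{difference}
\sum_{\Gamma\subseteq\pi_j}(-1)^{|\Gamma|}\,q_i(\pi\setminus\Gamma)=0 .
\end{equation}
Expand both copies of $p$ into monomials, and consider the contribution of one
pair of monomials. Together they mention at most $2t$ clients, so some
$(K,v)\in\pi_j$ has $v$ in neither of them. When $v$ owns $K$, it contributes
the factor $\eta_K(1,1)=1$. When $v$ is light, it contributes the factor $0$
if $v\in S$, and the factor $1$ otherwise. Hence the contributions for
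$\Gamma$ and for $\Gamma\,\triangle\,\{(K,v)\}$ cancel. This proves
\eqref{difference}.

Since $q_i$ is nonnegative, \eqref{difference} implies
\[
q_i(\pi)\le\sum_{\emptyset\ne\Gamma\subseteq\pi_j}q_i(\pi\setminus\Gamma).
\]
All assignments on the right are admissible. A given admissible assignment can
be extended by $s$ pairs of color $j$ in at most $(Mm)^s$ ways. So the left
side of \eqref{overflow} is at most $Q_i\sum_{s\ge1}(\kappa Mm)^s\le Q_i$, as
claimed.

\medskip\noindent\emph{Step 2: one client.}
We claim that, for every admissible $\pi$,
\begin{equation}
\label{one}
\nu\ \preceq\ \frac1{2t}\,\beta+\frac{\kappa}{12dt}\sum_{K\text{ free}}\eta_K .
\end{equation}
Let $f\in\mathcal V$. Write $\partial f=a_1+a_2$, where $a_1$ is the
contribution of the hubs in owned blocks and $a_2$ that of the hubs in free
blocks. At most a fraction $2t/M$ of the hubs lie in owned blocks, and there
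are at most $dM$ free blocks. By the Cauchy--Schwarz inequality and
\eqref{heavy},
\[
a_1^2\le\frac{2t}{M}\cdot\frac{\beta(f,f)}{\xi},\qquad
a_2^2\le\frac{1}{dM}\sum_{K\text{ free}}
\Big(\frac1D\sum_{u\in K}\partial_uf\Big)^2
\le\frac{4t^4}{dMD^2}\sum_{K\text{ free}}\eta_K(f,f).
\]
Now $\nu(f,f)\le2\xi^2(a_1^2+a_2^2)$. The hypotheses give $4\xi t/M\le1/(2t)$
and $8\xi^2t^4/(dMD^2)\le\kappa/(12dt)$, and \eqref{one} follows.

\medskip\noindent\emph{Step 3: summation.}
For admissible $\pi$ we have
\[
(i+1)\,q_{i+1}(\pi)=\sum_{|S|=i}\ \sum_{v\in Y_S}\Phi(\pi,S\cup\{v\}),
\]
where $Y_S$ is the set of light clients outside $S$. In each term, bound the
factor $\nu$ at $v$ by \eqref{one}. Putting $\eta_K$ at $v$ yields
$\Phi(\pi\cup\{(K,v)\},S)$. Putting $\beta$ at $v$ and summing over $v$
yields, on the clients of $Y_S$, the form
\[
\sum_{v\in Y_S}\beta^{\otimes\{v\}}\otimes
(\alpha+\beta)^{\otimes(Y_S\setminus\{v\})}
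=\sum_{Z\subseteq Y_S}|Z|\;\beta^{\otimes Z}\otimes
\alpha^{\otimes(Y_S\setminus Z)} .
\]
Restore the factors at the other clients and evaluate at $(p,p)$. Every term
on the right is nonnegative. Those with $|Z|>t$ vanish, because each monomial
of $p$ misses a client of $Z$. Without the coefficients $|Z|$, the terms add
up to $\Phi(\pi,S)$. So the value is at most $t\,\Phi(\pi,S)$, and we obtain
\[
q_{i+1}(\pi)\le\frac12\,q_i(\pi)+\frac{\kappa}{12dt}
\sum_{K\text{ free}}\ \sum_{v\text{ light}}q_i\big(\pi\cup\{(K,v)\}\big).
\]
Multiply by $\kappa^{|\pi|}$ and sum over all admissible $\pi$. Consider the
terms in which $K$ has a given color $j$. The assignment $\pi\cup\{(K,v)\}$ is
admissible or belongs to $\mathcal O_j$, and each assignment arises in at most
$2t+1\le3t$ of these terms. By \eqref{overflow},
\[
Q_{i+1}\le\frac12\,Q_i+\frac1{12dt}\cdot d\cdot3t\cdot2Q_i=Q_i .\qedhere
\]
\end{proof}

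Property (iii) will follow because fixing all edges of some colors leaves a
measure of the same type on the other colors.

\begin{proof}[Proof of Theorem~\ref{thm-forest}]
Set
\[
M=\lceil8Xt^2\rceil,\qquad D=\big\lceil14Xt^{5/2}\sqrt{m/\eps}\,\big\rceil,
\qquad\kappa_0=\frac{\eps}{2Mm}.
\]
There are $kMD\le k\cdot9Xt^2\cdot15Xt^{5/2}\sqrt{m/\eps}$ hubs, as required.
Let $\mu$ be $\mu_{m,k,kw,\kappa_0}$ divided by its mass
$\sum_\pi\kappa_0^{|\pi|}>0$. Then $\mu$ is a convex combination of the
measures $\mu^\pi$.

In the support of $\mu^\pi$, only owners can have degree two or more, and
their neighborhoods are disjoint. A cycle or a path of five edges would
contain two clients of degree at least two with a common neighbor. This proves
(i). Under $\mu^\pi$, each light client contributes $w$ to the mean of
$y(E_j)$, and each owner contributes a nonnegative amount. There are at most
$2kt$ owners, which proves (ii).

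For (iii), let $\gamma=1-w|J|\in[\eps,1]$ and $d=k-|J|$. Write
$\lambda=\lambda_J+\gamma\lambda'$, where $\lambda_J$ is the restriction of
$\lambda$ to the singletons with colors in $J$. The measure $\lambda_J$ is
nonnegative. If $d\ge1$, then $\lambda'$ is the measure of a light client for
the $d$ remaining colors, with parameter $\xi=dw/\gamma$. If $d=0$, it is the
unit mass at $\emptyset$.

Expand every product $\mu^\pi$ accordingly, and group the terms by the
following data: the pairs of $\pi$ with colors in $J$, the set of clients that
use $\lambda_J$, and the neighborhoods of all clients of these two kinds. This
writes $\mu$ as a nonnegative combination of measures, one for each choice of
the data. In each of them the edges with colors in $J$ form a fixed forest, so
$g$ is a nonnegative constant. The remaining $m'\le m$ clients use only the
other $d$ colors, and $p$ restricts to a polynomial of degree at most $t$ in
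their edges.

If $d=0$, the measure on the remaining clients is a positive point mass, and
we are done. Otherwise, an admissible assignment $\pi'$ of the remaining
clients and colors has weight $\kappa_0^{|\pi'|}\gamma^{m'-|\pi'|}$, and its
light clients use $\lambda'$. The measure is therefore
$\gamma^{m'}\mu_{m',d,\xi,\kappa}$ with $\kappa=\kappa_0/\gamma$. We have
$\xi\le kw/\eps\le X$, so $M\ge8\xi t^2$. Moreover,
\[
\kappa Mm'\le\frac{\eps}{2\gamma}\le\frac12,\qquad
\kappa MD^2\ge\frac{\eps D^2}{2m}\ge98X^2t^5 .
\]
Lemma~\ref{lem-psd} applies and gives (iii).
\end{proof}

From now on we take $t=r+5$, where $r$ is the number of rounds. Call a
function $g$ \emph{safe} if $\mu(gp^2)\ge0$ whenever $\deg p\le r$.
Nonnegative constants are safe, and so are sums of safe functions.

\begin{lemma}
\label{lem-safe}
The functions $y_e$ and $1-y_e$ are safe. If $C$ is the edge set of a cycle of
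$H$, or of a path of $H$ with five edges, then $g_C=\sum_{e\in C}(1-y_e)-1$ is
safe.
\end{lemma}
\begin{proof}
Suppose that $g$ depends on at most five variables and is nonnegative on the
support of $\mu$. Then $h=\sqrt{\max\{g,0\}}$ is a polynomial of degree at
most five, and $\mu(gp^2)=\mu((hp)^2)\ge0$. By (i), this covers everything
except cycles of length at least six. Such a cycle $C$ contains a path $C'$
with five edges, and $g_C=g_{C'}+\sum_{e\in C\setminus C'}(1-y_e)$.
\end{proof}

The case of one color already has a consequence for extremal graph problems.

\begin{proposition}
\label{prop-turan}
Consider the problem of maximizing $y(E(K_n))$ subject to $0\le y\le1$ and to
$y(C)\le|C|-1$ for every cycle and every five-edge path $C$ of $K_n$. For
$r\ge1$, level $r$ of the Lasserre hierarchy has value
$\Omega(n^{5/4}/r^{9/4})$.
\end{proposition}
\begin{proof}
Let $m=\lfloor n/2\rfloor$, $t=r+5$ and $X=m^{1/4}/(135\,t^{9/2})^{1/2}$. We
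show that the value is at least $Xm/2$. If $X<1$, a spanning star does this.
Otherwise $2t\le m/2$, and we apply Theorem~\ref{thm-forest} with $k=\eps=1$
and $w=X$. There are at most $m$ hubs, so $H$ is a subgraph of $K_n$. Set the
variables outside $H$ to $0$. If $C$ has an edge outside $H$, then its slack
becomes a nonnegative constant plus terms $1-y_e$. So all slacks are safe by
Lemma~\ref{lem-safe}, and the value is at least $X(m-2t)\ge Xm/2$.
\end{proof}

The lower bound persists when constraints are removed. For example, keep only
$0\le y\le1$ and the inequalities of the cycles of length $2q$, for a fixed
$q\ge5$. Then $n^{o(1)}$ rounds do not certify the Bondy--Simonovits bound of
$O(n^{1+1/q})$ on the number of edges of a graph without such
cycles~\cite{BS}.

\section{Integrality Gaps}
\label{sec-gap}

We now return to \StackMST\ and prove our main result.

\begin{theorem}
\label{thm-main}
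Let $c_1<\dots<c_k$ be divisible costs, let $r\ge0$ and $\ell\ge1$ be
integers, and let $0<\eps<1/3$. There is an instance of \StackMST\ with these
red costs, with no parallel blue edges, and with at most
$2W\lceil135^2k^6(r+5)^9/\eps^7\rceil$ vertices, for which
\[
\Las_r(\LP_\ell)\ \ge\ (1-3\eps)\,\frac{\rho(c)}{\ell}\cdot\IP .
\]
\end{theorem}

We first describe the instance. Scale the costs so that $c_1=1$. Then they are
all integers and $c_k=W$. Let $H$ and $\mu$ be given by
Theorem~\ref{thm-forest} with
\[
t=r+5,\qquad w=\frac{1-\eps}{\ell},\qquad X=\frac k\eps,\qquad
m=\big\lceil135^2k^6t^9/\eps^7\big\rceil .
\]
The number of hubs is at most $135k^3t^{9/2}\eps^{-5/2}\sqrt m\le\eps m$. We
also have $2kt\le\eps m$.

We replace each vertex of $H$ by a family of nested red components, like the
one in the gap example of~\cite{C11}. Call the integers $0,\dots,W-1$
\emph{sheets}. For a sheet $s$, let $\lev(s)$ be the largest $j$ such that
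$c_j$ divides $s$. The \emph{$j$-intervals} are the $W/c_j$ sets of sheets of
the form $\{ic_j,\dots,(i+1)c_j-1\}$. By divisibility, any two intervals are
nested or disjoint. Each $j$-interval contains exactly one sheet $s$ with
$\lev(s)\ge j$, namely its first one.

The graph $G$ has a vertex $(v,s)$ for each $v\in V(H)$ and each sheet $s$, so
it has at most $2Wm$ vertices. Its edges are as follows:
\begin{itemize}
\item for $v\in V(H)$ and $1\le s<W$, a red edge of cost $c_{\lev(s)}$ joins
$(v,s-1)$ to $(v,s)$;
\item a path of red edges of cost $c_k$ passes through all vertices $(v,0)$;
\item for each sheet $s$ and each edge $e=uv\in E_{\lev(s)}$, a blue edge
$(e,s)$ joins $(u,s)$ to $(v,s)$. We call it a \emph{copy} of $e$.
\end{itemize}
The red graph is connected and uses all $k$ costs. For $1\le j\le k$, the
components of $(V,R_{j-1})$ are the sets $\{v\}\times I$, where $v\in V(H)$
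and $I$ is a $j$-interval.

\begin{lemma}
\label{lem-ip}
For this instance, $\IP\le W(|V(H)|-1)\le(1+\eps)Wm$.
\end{lemma}
\begin{proof}
Let $T$ be the tree bought under an optimal price function. For a blue edge
$f=(e,s)$ of $T$ with price $c_j$, let $I(f)$ be the $j$-interval containing
$s$. The revenue is $\sum_f|I(f)|$. It suffices to show that each sheet lies
in $I(f)$ for at most $|V(H)|-1$ edges $f$.

Suppose that this fails for some sheet. Then some of those edges, say
$f_1,\dots,f_q$, are copies of the edges of a cycle of $H$, or $q=2$ and they
are two copies of the same edge. Let $f_1$ have the highest price among them,
say $c_j$. The intervals $I(f_i)$ share a sheet, so they are all contained in
$I=I(f_1)$. Each set $\{v\}\times I$ is connected in $(V,R_{j-1})$. Hence the
ends of $f_1$ are joined by a path in $R_{j-1}\cup\{f_2,\dots,f_q\}$. Some
edge of this path joins the two components of $T-f_1$. It is not in $T$, so it
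is red and costs less than $c_j$. This contradicts the minimality of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Map a subgraph $y$ of $H$ to the vector $x(y)$ given by
\[
x_{j,(e,s)}=\begin{cases}y_e&\text{if }j\le\lev(s),\\
0&\text{otherwise,}\end{cases}
\]
and define $L(p)=\mu(p(x(y)))$. The substitution does not increase degrees, so
$L(1)=1$ and $L(p^2)\ge0$ for $\deg p\le r+1$. To show that $L$ is a solution
of level $r$, we check that every slack of $\LP_\ell$ becomes a safe function
of $y$. Since $w\ell=1-\eps$, Theorem~\ref{thm-forest}(iii) applies to every
set of at most $\ell$ colors.

\medskip\noindent\emph{Constraints \eqref{c-mono}.}
Each slack becomes $0$, $y_e$ or $1-y_e$, and is safe.

\medskip\noindent\emph{Constraints \eqref{c-forest}.}
For a $j$-interval $I$, let $S_I$ be the set of $v\in V(H)$ such that
$\{v\}\times I$ is one of $C_1,\dots,C_q$. Let $\mathcal I$ be the set of
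those $I$ with $S_I\ne\emptyset$. No blue edge joins two different intervals,
and within $I$ the variables $x_{j,f}$ vanish outside the first sheet $s_I$.
Let $F_I$ be the set of edges of color $\lev(s_I)$ with both ends in $S_I$.
The slack becomes
\[
(|\mathcal I|-1)+\sum_{I\in\mathcal I}\big(|S_I|-1-y(F_I)\big).
\]
Each term of the sum depends on one color and is nonnegative on forests. It is
therefore safe by (iii).

\medskip\noindent\emph{Constraints \eqref{c-cycle}.}
Let $f=(e,s)$. The slack becomes
\[
\sum_{(e',s')\in P\cap B}(1-y_{e'})-x_{j,f}.
\]
If $j>\lev(s)$, then $x_{j,f}=0$ and the slack is safe. Otherwise
$x_{j,f}=y_e$. The path $P$ stays inside $V(H)\times I$, where $I$ is the
$j$-interval containing $s$. As $s$ is the only sheet of $I$ with
$\lev(s)\ge j$, the edge $f$ is the only copy of $e$ there. So $P$ projects to
a walk in $H-e$ between the ends of $e$. Hence there is a cycle $C$ of $H$
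through $e$ whose other edges all have copies on $P$. The slack is $g_C$ plus
a sum of terms $1-y_{e'}$, and it is safe by Lemma~\ref{lem-safe}.

\medskip\noindent\emph{Valid inequalities involving at most $\ell$ prices.}
All terms in the expressions above are nonnegative when $y$ is a forest. So
$x(y)$ is feasible for the integer program for every forest $y$ of $H$, and
the slack of any valid inequality is nonnegative on forests. Furthermore,
$z_{j,(e,s)}$ equals $y_e$ if $e$ has color $j$, and equals $0$ otherwise. The
slack of an inequality involving at most $\ell$ prices thus depends on at most
$\ell$ colors, and it is safe by (iii).

\medskip
It remains to evaluate the objective. For each $j$ there are $W/c_j$ sheets
with $\lev(s)\ge j$. By (ii), the value of $L$ is
\[
\sum_{j=1}^k(c_j-c_{j-1})\sum_{s:\,\lev(s)\ge j}\mu\big(y(E_{\lev(s)})\big)
\ \ge\ W\rho(c)\,w(m-2kt)\ \ge\ (1-\eps)^2\,\frac{\rho(c)}{\ell}\,Wm .
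\]
The theorem follows from Lemma~\ref{lem-ip}, because
$(1-\eps)^2/(1+\eps)\ge1-3\eps$.
\end{proof}

The theorem determines the worst-case gaps exactly.

\begin{proposition}
\label{prop-exact}
For every $r\ge0$,
\begin{itemize}
\item the gap of $\Las_r(\LP)$ is $\rho(c)$ on instances with given divisible
costs $c$;
\item the gap of $\Las_r(\LP)$ is $k$ on instances with $k$ distinct costs;
\item the gap of $\Las_r(\LP_\ell)$ is $k/\ell$ on instances with $k\ge\ell$
distinct costs.
\end{itemize}
In each case the gap is attained to within $\eps$ by instances with
$O((r+1)^9)$ vertices, where the constant depends only on $\eps$ and on $c$
or $k$.
\end{proposition}
\begin{proof}
The lower bounds and the sizes come from Theorem~\ref{thm-main}, using
$\Las_r(\LP)\ge\Las_r(\LP_1)$. For the last two items take $c_j=a^{j-1}$ with
$a$ a large integer, so that $\rho(c)=k-(k-1)/a$.

The first two upper bounds follow from \eqref{upper}. For the third, note that
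$\sum_{j\in J}\sum_{f\in B}c_jz_{j,f}\le\IP$ is a constraint of $\LP_\ell$ for
every set $J$ of $\ell$ indices. Averaging over $J$ bounds the objective by
$(k/\ell)\cdot\IP$.
\end{proof}

Since the size in Theorem~\ref{thm-main} is polynomial in $W$, we may also let
the number of costs grow.

\begin{proposition}
\label{prop-log}
Fix $0<\delta<1/9$. For all sufficiently large $n$ and all $\ell\ge1$, there
is an instance with at most $n$ vertices such that, for
$r=\lfloor n^{1/9-\delta}\rfloor$,
\[
\Las_r(\LP_\ell)\ \ge\ \frac{\delta\log_2n}{4\ell}\cdot\IP .
\]
On this instance $k$, $\ln W$ and $\ln b$ are all $\Theta(\log n)$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm-main} with $k=\lceil\delta\log_2n\rceil$,
$c_j=2^{j-1}$ and $\eps=1/6$. Then $\rho(c)=(k+1)/2$, which gives the stated
ratio. We have $n^\delta/2\le W\le n^\delta$, so the number of vertices is
$O(n^{1-8\delta}\log^6n)$. This is at most $n$ when $n$ is large. Finally,
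every sheet carries a blue edge and no two blue edges are parallel, so
$W\le b\le n^2$.
\end{proof}

We close with two comments on the scope of these bounds. First, our instances
are not computationally hard. The proof of Lemma~\ref{lem-ip} amounts to one
valid inequality per sheet, and these $W$ inequalities give the bound that the
hierarchy misses. Each of them involves all $k$ prices. By
Proposition~\ref{prop-exact}, some such feature is unavoidable: a family of
valid inequalities in these variables that brings the gap down to a constant
must contain inequalities involving $\Omega(k)$ prices, even if any fixed
number of Lasserre rounds is applied afterwards. Second, we have no reason to
think that the exponent $1/9$ is optimal, and we leave open how many rounds
are needed to reach a constant gap.

\end{document}
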